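# Optimal Kernel Regression in the Time Needed to Read the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is needed to match the generalization error of kernel ridge regression. Random features and Nyström methods reach error $O(1/\sqrt n)$ with about $\sqrt n$ features, and their fastest implementations take about $nd+n^{3/2}$ operations for $n$ examples in dimension $d$. For the Gaussian kernel, and any distribution on a ball, we show that $nd+n^{4/3}$ operations suffice, up to a factor $n^{o(1)}$. This is almost linear in the size of the data once $d\ge n^{1/3}$. An unconditional lower bound shows that it is optimal from there up to $d\asymp\sqrt n$. We also obtain the fast minimax rates, for a larger class of kernels, at a cost per example of $d+N^{2/3}$, where $N$ bounds the effective dimension. The main tool is a new family of signed random features that have the variance of $M$ independent features and can be used in amortized time $d+M^{2/3}$.

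## 1 Introduction

Large scale kernel methods predict with functions of the form

$$f(x)=\sum_{j=1}^M w_j\,\psi_j(x),\qquad x\in\mathbb R^d,$$

where the $\psi_j$ are chosen at random and only the weights are fitted. They can be random features [3] or kernel functions centered at a subsample, as in the Nyström method [4]. Rudi and Rosasco [1] proved that $O(\sqrt n\log n)$ random features preserve the $O(1/\sqrt n)$ error of exact kernel ridge regression. They also found sufficient values of $M$ for faster rates. Their results show that computation can be saved at no statistical cost, and they raise the question of how much.

Later work reduced the cost of each stage. Iterative solvers need only a few passes over the $n\times M$ feature matrix [5, 6, 7]. Structured transforms produce a row of this matrix in time about $d+M$ instead of $dM$ [8, 9, 10, 11]. Together these give about

$$nd+nM$$

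operations, with $M\approx\sqrt n$ in the worst case. The first term is the size of the data and the second is the size of the feature matrix. The second term dominates whenever the model has more parameters than a linear one. Reducing $M$ is of limited help, since too few features lead to suboptimal rates [12].

In this paper we keep the number of parameters and avoid forming the feature matrix. We replace $nM$ by $nM^{2/3}$ and leave the term $nd$ unchanged, up to factors $n^{o(1)}$. Because the dimension enters additively, the bound reaches the size of the input. When $d\ge n^{1/3}$, optimal Gaussian kernel regression costs essentially as much as reading the data, although the model has up to $d^{3/2}$ effective parameters. We also prove that a constant fraction of the data must be read. The time complexity of the problem is therefore $n^{1+o(1)}d$ throughout the range $n^{1/3}\le d\lesssim n^{1/2}$.

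Section 2 describes the kernels we consider and the idea of the construction. Section 3 states and discusses the results. The proofs are in the appendix.

## 2 Learning with features in product form

We first fix the class of kernels and the model of computation.

**Tensor kernels.** A *tensor map of order $q$* is a feature map

$$\phi(x)=\bigoplus_{k=1}^q\ \varphi_{k1}(x)\otimes\cdots\otimes\varphi_{kq}(x),\tag{1}$$

where each $\varphi_{kl}(x)\in\mathbb R^d$ can be computed in $O(d)$ operations. We write $\mathcal F$ for the Euclidean space in which $\phi$ takes values. Polynomial kernels have feature maps of this form.

**Example 1 (Gaussian kernel).** We have

$$e^{-\|x-x'\|^2/2}=e^{-\|x\|^2/2}\,e^{-\|x'\|^2/2}\sum_{k\ge0}\frac{\langle x,x'\rangle^k}{k!}.$$

The terms with $k<q$ come from a tensor map of order $q$. On the ball of radius $\tau$, the remaining terms add up to at most $1/n$ once $q\ge\max\{6\tau^2,\log_2n\}$ (Appendix C).

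**Cost.** We count operations on real numbers, including comparisons, square roots, exponentials and random draws. Throughout, $d\le n^{O(1)}$.

**Features in product form.** Suppose that a feature vector is $a(x)\otimes b(x)$, with two short factors. A gradient method needs only

$$\sum_i c_i\,a(x_i)b(x_i)^\top\qquad\text{and}\qquad\big(a(x_i)^\top Wb(x_i)\big)_i.\tag{2}$$

Both are matrix products. We use the following result of Uznański [14, Cor. 1.2], which builds on [15]; see also [16].

> A $p\times\sqrt p$ matrix and a $\sqrt p\times p$ matrix can be multiplied in $p^{2+o(1)}$ operations.

If the factors have lengths $M^{2/3}$ and $M^{1/3}$, then (2) costs about $M^{2/3}$ operations per point.

The difficulty is to find accurate features of this form. For a kernel $k_1k_2$, one can multiply independent random feature estimates $\hat k_1$ and $\hat k_2$. Their errors then add, so the product is no more accurate than its weaker factor. With a negative weight, however, the errors multiply:

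$$k_1k_2-\big(\hat k_1k_2+k_1\hat k_2-\hat k_1\hat k_2\big)=(k_1-\hat k_1)(k_2-\hat k_2).\tag{3}$$

This identity still involves the exact factors. We use it along a sequence of small compressions, so that the only factor treated exactly is always a short one.

## 3 Main Results

We begin with the worst case setting, then turn to fast rates, and finally state the result on random features that underlies both.

### 3.1 About $nd+n^{4/3}$ operations lead to $O(1/\sqrt n)$ learning error

The examples $(x_i,y_i)_{i=1}^n$ are independent with law $\rho$, and $\mathcal E(f)=\mathbb E(f(x)-y)^2$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $K$ with $K(x,x)\le1$. As in [1], we assume that $|y|\le b$ and that $\mathcal E$ has a minimizer $f_{\mathcal H}$ over $\mathcal H$.

**Theorem 1.** *Let $K(x,x')=e^{-\|x-x'\|^2/2}$, and suppose that $\|x\|\le\tau$ almost surely, with $\tau\le n^{o(1)}$. There is a randomized algorithm that uses*

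$$n^{o(1)}\,\big(nd+n^{4/3}\big)$$

*operations and, for $n\ge n_*$, returns a predictor with*

$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\le\frac{c\,(b+\|f_{\mathcal H}\|_{\mathcal H})^2}{\sqrt n}.$$

*Here $c$ and $n_*$ are absolute constants. The predictor can be evaluated at any $n$ points within the same number of operations.*

The rate is that of exact kernel ridge regression [2], with no logarithmic loss. Apart from the radius, nothing is assumed about the distribution of the inputs. The next result shows that the term $nd$ is necessary for every algorithm.

**Theorem 2.** *Let $K$ be as above, $C\ge1$ and $3n^{1/4}\le d\le\sqrt n/(50C)$. Suppose that a randomized algorithm has expected excess risk at most $C/\sqrt n$ for every $\rho$ with $\|x\|=1$, $|y|\le1$ and $\|f_{\mathcal H}\|_{\mathcal H}\le1$. Then, in the worst case, it reads at least $10^{-5}\,nd/C^2$ entries of the $n\times d$ input matrix.*

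The two theorems match, up to $n^{o(1)}$, for $n^{1/3}\le d\lesssim n^{1/2}$.

**Comparison with [1] and its successors.** The table lists costs for error $O(1/\sqrt n)$, omitting factors $n^{o(1)}$.

| Method | Operations | At $d=n^{1/3}$ |
|---|---|---|
| Ridge regression with random features [1] | $n^2+n^{3/2}d$ | $n^2$ |
| Iterative solvers [5, 6] | $n^{3/2}d$ | $n^{11/6}$ |
| Fast tensor sketches [9, 10] with an iterative solver | $nd+n^{3/2}$ | $n^{3/2}$ |
| Theorem 1 | $nd+n^{4/3}$ | $n^{4/3}$ |
| Lower bound of Theorem 2 | $nd$ | $n^{4/3}$ |

Fast matrix multiplication can also speed up the first two rows. It cannot take them below $n^{3/2}$, because those methods evaluate $\sqrt n$ features at every example. For $d\ge\sqrt n$ the third row is already almost linear, and we gain nothing.

**Comparison with other results.** Fernández, Woodruff and Yasuda [13] prove that approximating the coefficient vector of kernel ridge regression requires a number of kernel evaluations of order $n$ times the effective dimension. Our algorithm is outside their model, since it works with the coordinates of the inputs.

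Fast summation by polynomial expansion is effective when $d$ is at most logarithmic in $n$ [19]. In high dimension, subquadratic products with the Gaussian kernel matrix are known under a sparsity assumption [20].

**Remark 1.** The exponent $2/3$ relies on the recent preprint [14]. With only the published bound of Le Gall and Urrutia [17], the theorems hold with $0.762$ in place of $2/3$. The cost in Theorem 1 is then $n^{o(1)}(nd+n^{1.381})$.

### 3.2 Refined Results: Fast Learning Rates

Let $L$ be the integral operator of $K$ on $L^2(\rho_X)$, and let $\mathcal N(\lambda)=\operatorname{Tr}L(L+\lambda)^{-1}$ be the effective dimension. We use the capacity and source conditions of [1, 2].

**Assumption 1.** For some $\gamma\in(0,1]$ and $Q>0$, we have $\mathcal N(\lambda)\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$. For some $r\in[1/2,1]$, we have $f_{\mathcal H}=L^rg$ with $\|g\|_{L^2}\le R$.

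The kernel only needs to be close to a tensor kernel in operator norm.

**Assumption 2.** We are given a tensor map $\phi$ of order $q$, with kernel $K_0(x,x')=\langle\phi(x),\phi(x')\rangle$ and integral operator $L_0$. The kernel $K-K_0$ is positive definite, and $\|L-L_0\|\le1/n$.

This holds for polynomial kernels and in Example 1. It also holds, with $q=O(\log n)$, for the arc-cosine, neural tangent and Laplace kernels on the sphere, provided that caps of some fixed angle have mass at most $1/(4n)$. See Appendix C.

**Theorem 3.** *Under Assumptions 1 and 2, let $\lambda=n^{-1/(2r+\gamma)}$ and $n\ge n_*(r,\gamma,Q)$. There is a randomized algorithm that, given $r,\gamma,Q,b$, uses*

$$q^{O(1)}\,n^{1+o(1)}\Big(d+n^{\frac23\cdot\frac{\gamma}{2r+\gamma}}\Big)$$

*operations and returns a predictor with*

$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\le20R^2\lambda^{2r}+200\,(b+R)^2\,\frac{\mathcal N(\lambda)+2}{n}=O\big(n^{-\frac{2r}{2r+\gamma}}\big).$$

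This is the minimax rate under Assumption 1 [2]. Write $N=n^{\gamma/(2r+\gamma)}$ for the order of the bound on the effective dimension. For $q=n^{o(1)}$, training takes almost linear time whenever $N\le d^{3/2}$. For example, with $r=1$ and $\gamma=1/2$, the rate $n^{-4/5}$ is reached in time $n^{1+o(1)}d$ for all $d\ge n^{2/15}$.

**Comparison with Nyström.** With leverage scores, Nyström methods use about $N$ centers and $nN$ kernel evaluations [4, 7]. For $r>1/2$, the feature counts in [1] are larger than $N$. The predictor in Theorem 3 is a clipped Nyström function with about $N$ centers. It is trained with $d+N^{2/3}$ operations per example, in place of $N$ kernel evaluations, for every $r\in[1/2,1]$.

### 3.3 Refined Results: Beyond positive weights

The upper bounds follow from a statement that involves no data distribution.

**Theorem 4 (Signed random features).** *Let $\phi$ be a tensor map of order $q$, and let $M\ge1$. There are a random linear map $\Psi$ on $\mathcal F$ and a diagonal matrix $J$ with entries $\pm1$ such that $G=\Psi^\top J\Psi$ satisfies*

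$$\mathbb EG=I,\qquad\mathbb E\langle u,(G-I)v\rangle^2\le\frac{\|u\|^2\|v\|^2}{M}\quad\text{for all }u,v\in\mathcal F.$$

*For any $k\ge M$ points, the matrix with rows $\Psi\phi(x_i)$, or its transpose, can be multiplied by a vector in*

$$k\,(d+M^{2/3})\cdot M^{o(1)}\,(q\log 4d)^{O(1)}$$

*operations, including the cost of drawing $\Psi$.*

Taking $u=\phi(x)$ and $v=\phi(x')$ gives an unbiased estimate of the kernel with the usual variance $1/M$. The bound holds for arbitrary $u$ and $v$, which is what the learning results require.

**Steps of the proof.** We compress the tensor in (1) by repeatedly halving one factor. A halving to dimension $m$ causes an error of size $m^{-1/2}$, which we can write down exactly. We subtract this error, multiplied by an independent sketch of the other factors in dimension $M/m$. As in (3), what remains has size $M^{-1/2}$. Every correction has product form, with factors of length at most about $d+M^{2/3}$.

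A logarithmic number of copies of $G$ then gives unbiased estimates of Nyström features. Their variance is controlled by the Nyström residual, which is what permits fast rates. We use these estimates in a preconditioned stochastic gradient method.

Several ingredients come from earlier work:

- The elementary sketches and their recursive use are from Ahle et al. [9].
- Splitting a tensor power in two in order to use fast matrix multiplication appears in Valiant's work on correlations [18].
- The signed telescoping is modeled on error reduction for weighted pseudorandom generators [21]. The allocation $m\times M/m$ resembles multi-index Monte Carlo [22].
- The centers are chosen by randomly pivoted Cholesky, whose analysis in expectation is from [23].
- Refinement with fresh sketches, growing batches, and debiasing with two independent copies appear in [24], [25] and [26] respectively.

## 4 Conclusion

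Optimal generalization does not require evaluating every feature at every example. For the Gaussian kernel on a ball and $n^{1/3}\le d\lesssim n^{1/2}$, we have determined the time needed for the rate $1/\sqrt n$, up to a factor $n^{o(1)}$.

The results have limits. Our bounds do not match for $d<n^{1/3}$, and we prove no lower bound for fast rates. The cost grows polynomially with the radius of the data, measured in bandwidths. Finally, the algorithm relies on asymptotically fast matrix multiplication and exact arithmetic, so we claim no practical speedup and report no experiments.

---

# Supplementary Materials

Appendix A contains the proofs. Appendix B states the external results that they use, and Appendix C verifies Assumption 2 in the examples.

## A Proofs

### A.1 Elementary sketches

A *register* is a factor $\mathbb R^p$ of a tensor product, where $p$ is a power of two. An operator on some of the registers is extended by the identity on the others.

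A *step of size $m$* is a random map $S:\mathbb R^p\otimes\mathbb R^{p'}\to\mathbb R^m$ with rows $m^{-1/2}z_j^\top$, where

$$z_j=(\varepsilon\circ h_j)\otimes(\varepsilon'\circ h_j').$$

Here $\circ$ is the entrywise product, and $\varepsilon,\varepsilon'$ are uniform sign vectors. The vectors $h_j,h_j'$ are uniformly chosen rows of the $\pm1$ Walsh–Hadamard matrices. All choices are independent. Taking $p'=1$ gives a step on a single register.

We use three properties of a step:

- Given the signs, the $z_j$ are independent and identically distributed, with $\mathbb Ez_jz_j^\top=I$.
- Unconditionally, each $z_j$ is a tensor product of two independent uniform sign vectors.
- By the fast Hadamard transform, $S(a\otimes a')$ costs $O(p\log 2p+p'\log 2p'+m)$ operations.

**Lemma 1.** *Let $S,S'$ be independent steps of sizes $m,m'$ on disjoint registers. Put $\Delta=S^\top S-I$ and $\Delta'=S'^\top S'-I$. For all tensors $u,v$,*

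$$\mathbb E\Delta=0,\qquad\mathbb E\|Su\|^4\le\Big(1+\frac9m\Big)\|u\|^4,\qquad\mathbb E\langle u,(\Delta\otimes\Delta')v\rangle^2\le\frac{81}{mm'}\|u\|^2\|v\|^2.$$

*Proof.* For vectors $u_i$ and independent signs $\varepsilon_i$,

$$\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|^4=\Big(\sum_i\|u_i\|^2\Big)^2+2\sum_{i\ne j}\langle u_i,u_j\rangle^2\le3\Big(\sum_i\|u_i\|^2\Big)^2.$$

Let $z$ be a product of $k$ independent sign vectors, and let $z^\top u$ be the contraction on the corresponding registers. Iterating the inequality gives

$$\mathbb E\|z^\top u\|^4\le3^k\|u\|^4.\tag{4}$$

The identity $\mathbb E\Delta=0$ is immediate. Given the signs, $\|Su\|^2$ is an average of $m$ independent copies of $\|z^\top u\|^2$, with mean $\|u\|^2$. The second claim follows from (4) with $k=2$.

For the last claim, write

$$\langle u,(\Delta\otimes\Delta')v\rangle=\frac1{mm'}\sum_{j,l}\big\langle u,\big((z_jz_j^\top-I)\otimes(z_l'z_l'^\top-I)\big)v\big\rangle.$$

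Given the signs, each summand is centered in $z_j$ and in $z'_l$ separately. The summands are therefore orthogonal. Each is obtained from

$$Y=\langle(z_j\otimes z_l')^\top u,\ (z_j\otimes z_l')^\top v\rangle$$

by centering in both variables, which does not increase the second moment. By Cauchy–Schwarz and (4) with $k=4$, we have $\mathbb EY^2\le81\|u\|^2\|v\|^2$. ∎

### A.2 Proof of Theorem 4

It suffices to treat one summand of (1). Independent constructions on the summands then have total variance at most $\sum_k\|u_k\|^2\|v_k\|^2/M\le\|u\|^2\|v\|^2/M$.

Let $M'$ be a power of eight, fixed below, and put $m_0=M'^{1/3}$. Pad the $q$ registers with zeros to the least power of two $d'\ge\max\{d,m_0\}$. All steps below are independent.

**The main chain.** To *halve* a register of dimension $2m$ is to apply a step of size $m$ to it. The chain has two phases.

1. Halve each register repeatedly until it has dimension $m_0$.
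2. While at least two registers remain, regard two of them as one register of dimension $m_0^2$, and halve it repeatedly down to $m_0$.

This gives steps $S_1,\dots,S_s$, with $s\le q\log_2d'$. Their sizes satisfy

$$m_0\le m_t,\qquad2m_t\le\max\{d',m_0^2\}.$$

Let $U_t=S_t\cdots S_1$, with $U_0=I$, and let $\Delta_t=S_t^\top S_t-I$. By telescoping,

$$I=U_s^\top U_s-\sum_{t=1}^sU_{t-1}^\top(\Delta_t\otimes I)U_{t-1}.\tag{5}$$

**The side chains.** Let $m_t'$ be the least power of two that is at least $\max\{M'/m_t,9q\}$. We compress all the registers on which $S_t$ does not act into one register of dimension $m_t'$. Apply a step of size $m_t'$ to the first of them, then another to the result paired with the second, and so on.

Call these steps $S'_{t,l}$. There are at most $q$ of them. Let $V_{t,l}$ be the composition of the first $l$, and $V_t$ the composition of all of them. If there is no other register, put $V_t=1$. Define

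$$G=U_s^\top U_s-\sum_{t=1}^sU_{t-1}^\top(\Delta_t\otimes V_t^\top V_t)U_{t-1}.\tag{6}$$

Then $G=\Psi^\top J\Psi$. The blocks of $\Psi$ are $U_s$ and $(I\otimes V_t)U_{t-1}$ with sign $+$, and $(S_t\otimes V_t)U_{t-1}$ with sign $-$.

**Mean and variance.** Subtract (5) from (6) and telescope $V_t^\top V_t-I$. With $W_{t,l}=V_{t,l-1}U_{t-1}$ and $\Delta'_{t,l}=S_{t,l}'^\top S'_{t,l}-I$, we get

$$\langle u,(G-I)v\rangle=-\sum_{t,l}\big\langle W_{t,l}u,\ (\Delta_t\otimes\Delta'_{t,l})\,W_{t,l}v\big\rangle.$$

The term $(t,l)$ has mean zero given all steps other than $S'_{t,l}$. Lexicographically earlier terms do not involve that step. Hence $\mathbb EG=I$, and the terms are orthogonal.

The map $W_{t,l}$ is independent of $S_t$ and $S'_{t,l}$. If $m_0\ge9s$, Lemma 1 gives

$$\mathbb E\|W_{t,l}u\|^4\le(1+9/m_0)^s(1+1/q)^q\|u\|^4\le e^2\|u\|^4.$$

By Lemma 1 and Cauchy–Schwarz, each term has second moment at most $81e^2\|u\|^2\|v\|^2/M'$. Therefore

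$$\mathbb E\langle u,(G-I)v\rangle^2\le\frac{600\,qs}{M'}\|u\|^2\|v\|^2.$$

We can satisfy both $M'\ge600qsM$ and $m_0\ge9s$ with $M'\le M\,(q\log 4dM)^{O(1)}$.

**Cost.** The main and side chains map product tensors to product tensors. Each block of $\Psi\phi(x)$ is therefore of the form $a(x)\otimes b(x)$, with lengths at most $2m_t$ and $m_t'$. All these factors can be computed in $(d+M^{2/3})(q\log 4dM)^{O(1)}$ operations per point.

It remains to compute (2) for each block. After splitting a block into $O(q)$ pieces, we may assume that the lengths are $m_t$ and $\lceil M'/m_t\rceil$. Put $\beta=2/3$ and process the points in groups of $\lceil M'^\beta\rceil$. In the notation of Appendix B, $\omega(\beta,\beta,1-\beta)=2\beta$. There are two cases.

- If $m_t\ge M'^\beta$, split the product into $O(m_t/M'^\beta)$ products of shape at most $(M'^\beta,M'^\beta,M'^{1-\beta})$. The cost per point is $m_tM'^{o(1)}$.
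- Otherwise $m_t=M'^a$ with $1-\beta\le a\le\beta$. The triple $(\beta,a,1-a)$ is a convex combination of $(\beta,\beta,1-\beta)$ and $(\beta,1-\beta,\beta)$. The cost per point is $M'^{\beta+o(1)}$.

This proves the theorem. The argument applies unchanged with $\beta=0.762$, which gives Remark 1. ∎

### A.3 Centers and operators

From now on, Assumptions 1 and 2 hold and $\lambda=n^{-1/(2r+\gamma)}$. Norms of functions are taken in $L^2(\rho_X)$. The notation $\tilde O$ hides logarithms and constants depending on $r,\gamma,Q$.

Let $Z$ be a set of $m$ centers whose feature vectors are linearly independent. Let $T$ satisfy $TK_0(Z,Z)T^\top=I$, and let $\phi(Z)$ be the matrix with columns $\phi(z)$. Define

$$F=\phi(Z)T^\top,\qquad\Pi=I-FF^\top,\qquad u(x)=F^\top\phi(x)=TK_0(Z,x).$$

Thus $F$ is an isometry from $\mathbb R^m$ onto the span of the $\phi(z)$, and $u(x)$ is the vector of Nyström features. Let $L_Z$ be the integral operator of the kernel $\langle u(x),u(x')\rangle$. Then $0\preceq L_Z\preceq L_0\preceq L$.

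Set

$$l=\lceil2/\lambda\rceil,\qquad s=\lceil3\log_2n\rceil,\qquad n_0=sl,\qquad N=\lceil2+2Q^2n_0^\gamma/\gamma\rceil.$$

Note that $\mathcal N(\lambda)+1\le N=\tilde O(\lambda^{-\gamma})$.

**Lemma 2.** *Using $\tilde O(1/\lambda)$ inputs and $\tilde O(n(q^2d+N^{0.4}))$ operations, one can find $Z$ and $T$ such that, with probability at least $1-2/n$,*

$$m\le N\qquad\text{and}\qquad\|L_0-L_Z\|\le\lambda.\tag{7}$$

*Proof.* Start with $Z$ empty and scan $n_0$ inputs. Add each input $z$ to $Z$ with probability $\|\Pi\phi(z)\|^2$, where $\Pi$ is the current projection.

Let $E(x,x')=\langle\Pi\phi(x),\Pi\phi(x')\rangle$, and let $B_k=L_0-L_Z$ be its integral operator after $k$ inputs. Adding $z$ subtracts $E(\cdot,z)E(z,\cdot)/E(z,z)$ from $E$. Therefore

$$0\preceq B_{k+1}\preceq B_k,\qquad\mathbb E[B_{k+1}\mid\text{past}]=B_k-B_k^2.\tag{8}$$

*Operator norm.* Let $e$ be a unit eigenvector of $B_{k+1}$ with eigenvalue $a$. For an integer $j\ge1$, Jensen's inequality gives

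$$\langle e,B_k^{j-1}e\rangle\ge\langle e,B_ke\rangle^{j-1}\ge a^{j-1}.$$

Hence $\operatorname{Tr}B_{k+1}^j\le\operatorname{Tr}(B_{k+1}B_k^{j-1})$. Put $a_j(k)=\mathbb E\operatorname{Tr}B_k^j$. By (8),

$$a_{j+1}(k)\le a_j(k)-a_j(k+1).$$

Each $a_j$ is nonincreasing, so summing over $l$ consecutive values of $k$ gives $a_{j+1}(k+l)\le a_j(k)/l$. Since $a_1(0)\le1$, we obtain $a_{s+1}(n_0)\le l^{-s}$. By Markov's inequality,

$$\mathbb P(\|B_{n_0}\|>\lambda)\le\lambda^{-1}(l\lambda)^{-s}\le n^{-2}.$$

*Number of centers.* Put $\bar B_k=\mathbb EB_k$. By (8) and $\mathbb EB_k^2\succeq\bar B_k^2$,

$$\bar B_{k+1}\preceq\bar B_k-\bar B_k^2\preceq\bar B_k(I+\bar B_k)^{-1}.$$

The map $B\mapsto B(I+B)^{-1}$ is operator monotone, so $\bar B_k\preceq L(I+kL)^{-1}$ by induction. It follows that

$$\mathbb Em=\sum_{k<n_0}\operatorname{Tr}\bar B_k\le1+\sum_{k=1}^{n_0}\frac{\mathcal N(1/k)}k\le1+\frac{Q^2n_0^\gamma}\gamma\le\frac N2.$$

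Abort a scan if it selects more than $N$ centers, and try again with fresh inputs, at most $\lceil\log_2n\rceil$ times. Each scan is aborted with probability at most $1/2$. A union bound gives (7).

*Cost.* The scan can be carried out in blocks without changing its law. Given the residual Gram matrix $E$ of $k$ candidates, we compute the accepted set $I$ and a matrix $T_I$ such that $T_IE_{II}T_I^\top$ is the identity.

For $k=1$ this takes one random draw. Otherwise, recurse on the first half to obtain $(I,T_I)$, and put $Y=T_IE_{I,2}$, where the index $2$ denotes the second half. Then recurse on $E_{22}-Y^\top Y$ to obtain $(I',T_{I'})$. Return $I\cup I'$ and

$$\begin{pmatrix}T_I&0\\-T_{I'}Y_{\cdot I'}^\top T_I&T_{I'}\end{pmatrix}.$$

The cost satisfies $c(k)\le2c(\lceil k/2\rceil)+O(k^{2.4})$, so it is $O(k^{2.4})$. The same formulas append a block to the current centers.

With blocks of $N$ candidates, a scan costs $O((n_0+N)N(q^2d+N^{0.4}))$. Finally, $(n_0+N)N=\tilde O(\lambda^{-1-\gamma})=\tilde O(n)$, because $r\ge1/2$. ∎

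### A.4 Analytic Result

In this subsection and the next, $Z$ is fixed and satisfies (7). Define

$$f_w(x)=\langle w,u(x)\rangle,\qquad A=\mathbb E\,u(x)u(x)^\top+\lambda I,\qquad w_*=A^{-1}\mathbb E[y\,u(x)].$$

We use the norm $\|w\|_A^2=w^\top Aw$ and its dual $\|\cdot\|_{A^{-1}}$ on $\mathbb R^m$. On $\mathcal F$ we use

$$\|v\|_*^2=\|\Pi v\|^2+\lambda\|v\|^2.$$

Since $K-K_0$ is positive definite, every function $\langle v,\phi(\cdot)\rangle$ belongs to $\mathcal H$. Optimality of $f_{\mathcal H}$ then gives

$$\mathbb E[(y-f_{\mathcal H}(x))\phi(x)]=0,\qquad\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|^2\quad(f\in\mathcal H).\tag{9}$$

The source condition and $\|L\|\le1$ give $|f_{\mathcal H}|\le R$ almost surely. Thus $|y-f_{\mathcal H}(x)|\le\sigma$, where $\sigma=b+R$.

**Lemma 3.** *The following bounds hold.*

1. $\|f_{w_*}-f_{\mathcal H}\|\le3R\lambda^r$, $\ \|w_*\|^2\le2R^2$ and $\|w_*\|_A\le b$.
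2. $\|u(x)\|_{A^{-1}}^2\le1/\lambda$ and $\mathbb E\|u(x)\|^2_{A^{-1}}\le\mathcal N(\lambda)$.
3. $\|\phi(x)\|_*^2\le2$ and $\mathbb E\|\phi(x)\|_*^2\le\lambda(2\mathcal N(\lambda)+1)$.
4. *For $h\in L^2$,* $\ \|\mathbb E[hu]\|_{A^{-1}}\le\|h\|$ and $\|\mathbb E[h\phi]\|_*^2\le2\lambda\|h\|^2$.

*Proof.* For part 4, note that $\langle w,\mathbb E[hu]\rangle\le\|h\|\|w\|_A$ for all $w$. Moreover,

$$\|\mathbb E[h\phi]\|_*^2=\langle h,(L_0-L_Z)h\rangle+\lambda\langle h,L_0h\rangle\le2\lambda\|h\|^2.$$

Part 2 follows from $\|u(x)\|\le1$ and $L_Z\preceq L$.

For part 3, the pointwise bound follows from $\|\phi(x)\|\le1$. Let $\mu_j$ be the eigenvalues of $L$, in decreasing order. The $j$-th eigenvalue of $L_0-L_Z$ is at most $\min\{\mu_j,\lambda\}$. Hence $\mathbb E\|\Pi\phi(x)\|^2=\operatorname{Tr}(L_0-L_Z)\le2\lambda\mathcal N(\lambda)$.

For part 1, Assumption 2 and (7) give $\|L-L_Z\|\le2\lambda$. Put $h=(L+\lambda)^{-1}f_{\mathcal H}$, so that $\|h\|\le R\lambda^{r-1}$. By (9),

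$$f_{\mathcal H}-f_{w_*}=\lambda(L_Z+\lambda)^{-1}f_{\mathcal H}=\lambda h+\lambda(L_Z+\lambda)^{-1}(L-L_Z)h.$$

This has norm at most $3\lambda\|h\|$. Next, $L\preceq2(L_Z+\lambda)$ gives

$$\|w_*\|^2=\langle f_{\mathcal H},L_Z(L_Z+\lambda)^{-2}f_{\mathcal H}\rangle\le\|(L_Z+\lambda)^{-1/2}L^rg\|^2\le2R^2.$$

Finally, $\|w_*\|_A\le b$ follows from part 4 with $h=\mathbb E[y\mid x]$. ∎

### A.5 Probabilistic Estimates

Fix $\eta=1/400$. We first construct fast unbiased estimates of the Nyström features.

**Lemma 4.** *There is a random linear map $D:\mathcal F\to\mathbb R^m$ with $\mathbb ED=F^\top$ and*

$$\mathbb E\langle w,(D-F^\top)v\rangle^2\le\frac\eta N\|w\|^2\|v\|_*^2\qquad\text{for all }w,v.$$

*For any $k$ points, the matrix with columns $D\phi(x_i)$, or its transpose, can be multiplied by a vector in*

$$q^{O(1)}n^{o(1)}\big((k+N)(d+N^{2/3})+N^2\big)$$

*operations.*

*Proof.* Let $G_1,\dots,G_p$ be independent copies of $G$ from Theorem 4, with $M=2N/\eta$ and $p=\lceil\log_2n\rceil$. Define

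$$D_0=0,\qquad D_j=D_{j-1}+F^\top G_j(I-FD_{j-1}),\qquad D=D_p.$$

Put $e_j=D_jv-F^\top v$. Since $F^\top F=I$,

$$e_j=F^\top(G_j-I)(\Pi v-Fe_{j-1}).$$

Thus $\mathbb Ee_j=0$ for $j\ge1$, and Theorem 4 gives

$$\mathbb E\langle w,e_j\rangle^2\le\frac{\|w\|^2}M\big(\|\Pi v\|^2+\mathbb E\|e_{j-1}\|^2\big).\tag{10}$$

Sum (10) over an orthonormal basis of $\mathbb R^m$, and use $m/M\le1/2$. By induction,

$$\mathbb E\|e_j\|^2\le\|\Pi v\|^2+2^{-j}\|v\|^2.$$

Now (10) with $j=p$ gives the variance bound, since $2^{-p}\le\lambda$.

The recursion, or its transpose, takes $O(p)$ matrix-vector products. Each involves $T$, or a feature matrix of Theorem 4 on the centers or on the $k$ points. Padding these point sets to size $M$ when necessary gives the stated cost. ∎

Given $w$, take $k$ fresh examples and two independent copies $D,D'$. Define

$$\tilde f(x)=\langle w,D\phi(x)\rangle,\qquad v=\frac1k\sum_{i=1}^k\big(\tilde f(x_i)-y_i\big)\phi(x_i),\qquad\xi=D'v.\tag{11}$$

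Computing $\xi$ takes two of the products in Lemma 4. The vector $v$ is never formed.

**Lemma 5.** *Let $H=\|f_w-f_{\mathcal H}\|^2+2\eta\lambda\|w\|^2$. Then $\mathbb E\|\tilde f-f_{\mathcal H}\|^2\le H$ and $\mathbb E\xi+\lambda w=A(w-w_*)$. Moreover,*

$$\mathbb E\|\xi-\mathbb E\xi\|_{A^{-1}}^2\le2\eta\big(H+\lambda\|w\|^2\big)+\frac3k\Big(\sigma^2(\mathcal N(\lambda)+1)+\frac H\lambda\Big).$$

*Proof.* The formula for the mean follows from independence and $\mathbb ED=\mathbb ED'=F^\top$.

Put $e=\tilde f-f_w$ and $h=\tilde f-f_{\mathcal H}$. The function $e$ has mean zero at every point. By Lemmas 3 and 4,

$$\mathbb E\|e\|^2\le\frac\eta N\|w\|^2\lambda(2\mathcal N(\lambda)+1)\le2\eta\lambda\|w\|^2.$$

Hence $\mathbb E\|h\|^2\le H$. By (9), the mean of $v$ given $D$ is $\mathbb E_x[h\phi]$. Therefore

$$\xi-\mathbb E\xi=\mathbb E_x[eu]+\big(F^\top v-\mathbb E_x[hu]\big)+(D'-F^\top)v.$$

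These are the martingale differences obtained by revealing $D$, then the examples, then $D'$. Their second moments add, and we bound each in the norm $\|\cdot\|_{A^{-1}}$.

The first is at most $\mathbb E\|e\|^2\le2\eta\lambda\|w\|^2$, by Lemma 3.

For the second, use $(\tilde f(x)-y)^2\le2\sigma^2+2h(x)^2$. Lemma 3 gives the bound

$$\frac2k\Big(\sigma^2\mathcal N(\lambda)+\frac H\lambda\Big).$$

For the third, use $A^{-1}\preceq\lambda^{-1}I$ and sum Lemma 4 over a basis. This gives

$$\frac\eta\lambda\,\mathbb E\|v\|_*^2\le\frac\eta\lambda\Big(2\lambda H+\frac2k\big(\sigma^2\lambda(2\mathcal N(\lambda)+1)+2H\big)\Big).$$

Adding the three bounds and using $\eta\le1/4$ proves the claim. ∎

### A.6 Proof of the Main Result

**Proof of Theorem 3.** The algorithm has three stages, which use disjoint examples.

*Stage 1: centers.* Run Lemma 2. If every scan is aborted, or $Z$ is empty, return zero. The analysis below covers an empty $Z$, with $m=0$.

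*Stage 2: preconditioner.* Take $n'=\lceil54\lambda^{-1}\log(2Nn)\rceil$ inputs, and form and invert

$$\hat A=\frac1{n'}\sum_iu(x_i)u(x_i)^\top+\lambda I.$$

Working in blocks of $N$ inputs, this costs $\tilde O(n(q^2d+N^{0.4}))$.

Apply Bernstein's inequality (Appendix B) to the matrices $A^{-1/2}u(x_i)u(x_i)^\top A^{-1/2}$. With probability at least $1-1/n$, we have $\|A^{-1/2}\hat AA^{-1/2}-I\|\le1/5$. In that case

$$\|A^{1/2}\hat A^{-1}A^{1/2}-I\|\le1/4.\tag{12}$$

*Stage 3: gradient steps.* Put $p=\lceil\log_2n\rceil$, $\ell=\lceil\lambda^{1-2r}\rceil$ and $w_0=0$. For $t=1,\dots,p$, let $n_t$ be the least multiple of $\ell$ with

$$n_t\ge\max\{400/\lambda,\ 2^{t-p}n/8\}.$$

Split $n_t$ fresh examples into $\ell$ equal groups. On each group, compute (11) at $w_{t-1}$ with fresh copies of $D$ and $D'$. Let $\bar\xi_t$ be the average of the results, and set

$$w_t=w_{t-1}-\hat A^{-1}(\bar\xi_t+\lambda w_{t-1}).$$

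Return $f_{w_p}$ clipped to $[-b,b]$. Clipping does not increase the risk.

*Examples and operations.* The three stages use at most $n/4+\tilde O(1/\lambda)$ examples. Since $2r+\gamma>1$, this is at most $n$ for $n\ge n_*$.

By Lemma 4, Stage 3 costs

$$q^{O(1)}n^{o(1)}\big((n+\ell N)(d+N^{2/3})+\ell N^2\big).$$

We have $\ell N^2=\tilde O(\lambda^{1-2r-2\gamma})=\tilde O(n)$, because $\gamma\le1$. This proves the bound on the running time.

*Risk.* Condition on the first two stages, and suppose that (7) and (12) hold. Fix $w=w_{t-1}$ and put $\delta=\|w-w_*\|_A^2$. Lemma 3 gives

$$\lambda\|w\|^2\le2\delta+4\lambda R^2,\qquad H\le3\delta+18R^2\lambda^{2r}+\lambda R^2.$$

Apply Lemma 5 with $k=n_t/\ell$, and divide by $\ell$, since the groups are independent. Using $\eta=1/400$, $\lambda n_t\ge400$ and $\lambda/\ell\le\lambda^{2r}$, we get

$$\mathbb E\|\bar\xi_t-\mathbb E\bar\xi_t\|_{A^{-1}}^2\le\frac\delta{20}+\frac{R^2\lambda^{2r}}4+\frac{3\sigma^2(\mathcal N(\lambda)+2)}{n_t}.$$

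The update can be written as

$$w_t-w_*=(I-\hat A^{-1}A)(w-w_*)-\hat A^{-1}(\bar\xi_t-\mathbb E\bar\xi_t).$$

By (12), the first term has squared $A$-norm at most $\delta/16$. The second is centered, and its second moment is at most twice the variance above. Thus $\delta_t=\mathbb E\|w_t-w_*\|_A^2$ satisfies

$$\delta_t\le\frac{\delta_{t-1}}4+\frac{R^2\lambda^{2r}}2+\frac{6\sigma^2(\mathcal N(\lambda)+2)}{n_t}.$$

We have $\delta_0\le b^2$ and $\sum_t4^{t-p}/n_t\le16/n$. Therefore

$$\delta_p\le\frac{b^2}{n^2}+R^2\lambda^{2r}+\frac{96\sigma^2(\mathcal N(\lambda)+2)}n.$$

By (9) and Lemma 3, the expected excess risk is at most $2\delta_p+18R^2\lambda^{2r}$.

The probability that (7) or (12) fails is at most $3/n$. In that event the risk of the output is at most $4b^2$. Adding $12b^2/n$ gives the stated bound. ∎

**Proof of Theorem 1.** By Example 1, Assumption 2 holds with $q=n^{o(1)}$. Assumption 1 holds with $\gamma=Q=1$, $r=1/2$ and $R=\|f_{\mathcal H}\|_{\mathcal H}$. Run the algorithm of Theorem 3.

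For fast prediction, draw one more copy of $D$ and return $\langle w_p,D\phi(\cdot)\rangle$, clipped to $[-b,b]$. By Lemma 5 and (9), the risk bound increases by at most

$$2\eta\lambda\,\mathbb E\|w_p\|^2\le\delta_p+\lambda R^2.$$

By Lemma 4, evaluating this predictor at $n$ points costs $n^{o(1)}(nd+n^{4/3})$. ∎

### A.7 Proof of Theorem 2

Put $p=\lfloor d/2\rfloor$. Choose a multiple $S$ of $p$ with

$$\frac{\sqrt n}{100C}\le S\le\frac{\sqrt n}{50C}.$$

The assumptions on $d$ ensure that $S$ exists and that $S\le p^2$. Let $\epsilon^2=1/(11S)$.

**The distributions.** Draw $j\in\{1,\dots,p\}$, $i\in\{1,\dots,S/p\}$ and $s\in\{\pm1\}$ uniformly and independently, and set

$$x=(se_j+e_{p+i})/\sqrt2.$$

We call $(j,i)$ the *cell* of $x$. For a sign vector $\theta$ indexed by the $S$ cells, let $y\in\{\pm1\}$ have conditional mean $\epsilon s\theta_{ji}$. On the support of $x$, this mean equals

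$$f_\theta(x)=2\sqrt e\,\epsilon\,e^{-\|x\|^2/2}\sum_{j,i}\theta_{ji}\,x_jx_{p+i}.$$

By the expansion in Example 1, the functions $x_jx_{p+i}e^{-\|x\|^2/2}$ are orthonormal in the Gaussian space on $\mathbb R^d$. Hence $\|f_\theta\|_{\mathcal H}^2\le4e\epsilon^2S\le1$.

**Information from reading entries.** Suppose that the algorithm reads at most $t\le pS^2/3$ entries. Give it the values of $y$ and $i$ for every example at no cost. The law of $(y,i,j)$ does not depend on $\theta$. Given these values, $s=y\theta_{ji}$ with probability $(1+\epsilon)/2$.

Call a read a *hit* if it finds the nonzero entry among the first $p$ coordinates of an example. We may assume that no entry is read twice. If fewer than $p/2$ entries of an example have been read, its next read is a hit with conditional probability at most $2/p$. At most $2t/p$ examples receive $p/2$ or more reads. The expected number of hits is therefore at most $4t/p$.

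Changing $\theta$ in one cell affects only the signs observed at hits in that cell. Each such sign contributes relative entropy

$$\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2.$$

By the chain rule, the relative entropy between the two laws of the transcript, averaged over the changed cell, is at most

$$\frac{12\epsilon^2t}{pS}\le\frac12.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So, for uniformly random $\theta$, any estimate of $\theta$ is wrong on at least a quarter of the cells in expectation.

**From signs to risk.** Each cell contains two points $x_+$ and $x_-$, corresponding to $s=\pm1$. Estimate its entry of $\theta$ by the sign of $\hat f(x_+)-\hat f(x_-)$. A wrong sign forces mean squared error at least $\epsilon^2$ on that cell. For some $\theta$, the expected excess risk is therefore at least

$$\frac{\epsilon^2}4=\frac1{44S}>\frac C{\sqrt n}.$$

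This contradicts the hypothesis. Hence the algorithm must be allowed more than $pS^2/3\ge10^{-5}nd/C^2$ reads. ∎

## B Concentration and Matrix Multiplication

**Bernstein's inequality.** We use the following case of [27, Thm. 1.4]. Let $Y_1,\dots,Y_k$ be independent and identically distributed $m\times m$ matrices with $0\preceq Y_i\preceq\lambda^{-1}I$ and $\mathbb EY_i\preceq I$. Then

$$\mathbb P\Big(\Big\|\frac1k\sum_iY_i-\mathbb EY_1\Big\|>\frac15\Big)\le2m\,e^{-k\lambda/54}.$$

**Matrix multiplication.** Let $\omega(a,b,c)$ be the exponent of multiplying a $p^a\times p^b$ matrix by a $p^b\times p^c$ matrix. This function is symmetric, homogeneous, continuous and convex [28]. Rounding the arguments to a finite grid shows that the cost $p^{\omega(a,b,c)+o(1)}$ is uniform over bounded arguments.

We use $\omega(1,1/2,1)=2$ from [14] and $\omega(1,1,1)<2.4$ from [17, Table 3]. For Remark 1 we use $\omega(1,0.3138,1)=2$ from [17, Thm. 1.1], which gives $\omega(\beta,\beta,1-\beta)=2\beta$ at $\beta=0.762$.

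## C Examples of Tensor Kernels

**Gaussian kernel.** The term of degree $k$ in Example 1 has feature map $e^{-\|x\|^2/2}x^{\otimes k}/\sqrt{k!}$. Tensoring with fixed unit vectors puts it in the form (1). The terms with $k\ge q$ form a positive definite kernel whose diagonal is

$$\mathbb P\big(\mathrm{Poisson}(\|x\|^2)\ge q\big)\le(e\tau^2/q)^q\le2^{-q}\le1/n.$$

This also bounds the kernel off the diagonal, and the norm of its integral operator.

**Dot product kernels on the sphere.** Let $K(x,x')=\sum_ka_k\langle x,x'\rangle^k$, with $a_k\ge0$ and $\sum_ka_k\le1$. By Schoenberg's theorem, this form covers every continuous normalized dot product kernel that is positive definite on spheres of all dimensions. Examples are the arc-cosine, neural tangent and Laplace kernels.

Suppose that for some $c\in(0,1)$ and every $x$,

$$\rho_X\{x':|\langle x,x'\rangle|>1-c\}\le\frac1{2n}.$$

Let $K_0$ consist of the terms with $k<q$, where $q=\lceil c^{-1}\log2n\rceil$. By Schur's test,

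$$\|L-L_0\|\le\sup_x\int|\langle x,x'\rangle|^q\,d\rho_X(x')\le(1-c)^q+\frac1{2n}\le\frac1n.$$

Thus Assumption 2 holds.
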